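# Local Chaos and Critical Slowing Down without Diagonalization: A Short Proof for Linearized Neural Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Fasoli, Cattani and Panzeri calculated the correlations of a firing-rate network of homogeneous, fully connected populations, linearized around a stable homogeneous equilibrium. We give a short proof of their result for any number of populations of any size. Averaging the equations over each population and subtracting the averages reduces the covariance to one small linear system. Every regime then follows from the continuity of its solution. At saddle-node and Andronov-Hopf bifurcations the system becomes singular, and the same additional scalar equation removes the singularity in both cases.

With independent noise, correlations vanish when all stimuli are strong, and also in large networks that remain uniformly stable. At a simple saddle-node or Andronov-Hopf point whose critical mode receives noise, the correlation between two neurons taking part in that mode tends to the cosine of their phase difference. At a branching point of one population of size $n$, whose noise is not perfectly correlated, the correlation within that population tends to $1/(1-n)$. The proof needs no basis of eigenvectors.

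## Author Summary

A small circuit can pass from independent to strongly correlated activity when only its input changes. For weak fluctuations in homogeneous populations, the reason is simple. The fluctuation of a neuron is the sum of two independent parts: the average of its population, and its own deviation from that average. When the average dominates, the neurons of a population move together. The deviations sum to zero, so when they dominate the neurons are anti-correlated. We turn this observation into a complete proof by elementary linear algebra.

## 1 Introduction

The statistical dependence between neurons, or *functional connectivity*, is shaped by the state of a circuit as well as by its wiring. Two extreme states are of particular interest. In *local chaos* the neurons fluctuate independently. In *critical slowing down*, which accompanies a loss of stability, fluctuations become large and strongly correlated. Ginzburg and Sompolinsky [1] described both states in large networks, and Kuehn [2] derived the growth of the covariance near bifurcations from their normal forms.

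Fasoli, Cattani and Panzeri [3] developed such a theory for circuits of arbitrary size, building on [4, 5]. Their main result consists of a formula for the stationary covariance of the linearized network and of its limits in five regimes: strong stimuli, large size, and saddle-node, Andronov-Hopf and branching-point bifurcations. They construct all the eigenvectors of the Jacobian, solve for the blocks of its powers, sum the exponential series, and integrate products of its entries. Each bifurcation then has its own asymptotic argument.

The covariance near a bifurcation has also been studied as an early warning signal, for example by Oku and Aihara [6] and by Masuda [7]. The shortest earlier route that we know expands the solution of the Lyapunov equation in a biorthogonal basis of eigenvectors and isolates the divergent terms. In the form given in [7, Lemma 2.3], it assumes a diagonalizable Jacobian and a simple real critical eigenvalue. The Andronov-Hopf case is treated separately there.

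Here we take limits in the equation for the covariance, so that its solution never has to be expanded. The ingredients are known:

- Reduction to population averages is a standard tool in the theory of neural correlations [1, 8, 9], and decorrelation by saturation is due to [4].
- The Lyapunov equation and its solution in dimension two are in Gardiner's book [10].
- The low-rank null vector of the Lyapunov operator is used by Meerbergen and Spence [11] to detect Andronov-Hopf points. We identify it by the classical Cayley-Hamilton argument for Sylvester's equation [12].
- Adding an equation to a singular system is the idea behind bordering in numerical continuation [13].

Our contribution is to combine them into one short proof of the whole result.

Sec. 2 sets up the model and proves the two elementary facts that we use. Sec. 3 states the result of [3] as Theorems 1–4 and proves it. Sec. 4 compares the proofs. It also explains the hypotheses that are implicit in [3], and corrects a few of its statements.

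## 2 Materials and Methods

### 2.1 The Firing-Rate Network Model

There are $P$ populations, and population $\alpha$ has $N_\alpha$ neurons. Throughout, neuron $i$ belongs to population $\alpha$ and neuron $j$ to population $\beta$. The membrane potentials obey

$$
dV_i=\Big[-\frac{V_i}{\tau_\alpha}+\frac1{M_\alpha}\sum_\beta J_{\alpha\beta}\sum_{j\in\beta,\ j\ne i}\phi_\beta(V_j)+I_\alpha\Big]dt+dW_i .
$$

Here $\tau_\alpha>0$ is a time constant, $M_\alpha>0$ is the number of incoming connections, $J_{\alpha\beta}$ is a synaptic weight and $I_\alpha$ is a constant stimulus. The activation functions $\phi_\alpha$ are bounded and $C^1$, with $\phi_\alpha'>0$ and $\phi_\alpha'(x)\to0$ as $|x|\to\infty$. This includes the sigmoid of [3].

The Brownian motion $W$ has covariance $\Sigma^B$ per unit time, where

$$
\Sigma^B_{ii}=\sigma_\alpha^2>0,\qquad \Sigma^B_{ij}=\sigma_\alpha\sigma_\beta C^B_{\alpha\beta}\quad(i\ne j).
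$$

Any symmetric $C^B$ for which $\Sigma^B$ is positive semidefinite is allowed.

A homogeneous equilibrium $V_i=\mu_\alpha$ of the noiseless network satisfies

$$
\frac{\mu_\alpha}{\tau_\alpha}=I_\alpha+\frac1{M_\alpha}\sum_\beta(N_\beta-\delta_{\alpha\beta})J_{\alpha\beta}\phi_\beta(\mu_\beta).\tag{1}
$$

As in [3], all results concern the linearization around such an equilibrium. Let $X_i$ be the linearized fluctuation of $V_i$, with $X_i(0)=0$, and let $Y_\beta$ be the average of $X_j$ over population $\beta$. Then

$$
dX_i=\Big(\lambda_\alpha X_i+\sum_\beta G_{\alpha\beta}Y_\beta\Big)dt+dW_i,\tag{2}
$$

$$
\lambda_\alpha=-\frac1{\tau_\alpha}-\frac{J_{\alpha\alpha}\phi_\alpha'(\mu_\alpha)}{M_\alpha},\qquad
G_{\alpha\beta}=\frac{N_\beta J_{\alpha\beta}\phi_\beta'(\mu_\beta)}{M_\alpha}.
$$

The $P\times P$ matrix $A=\operatorname{diag}(\lambda_\alpha)+G$ is the *reduced Jacobian* of [3]. A matrix is *stable* if its eigenvalues have negative real part. The equilibrium is stable if $A$ is stable and every $\lambda_\alpha$ is negative. Eq. (8) below shows that this is the usual linear stability.

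For a population with one neuron we put $C^B_{\alpha\alpha}=1$, impose no condition on $\lambda_\alpha$, and set the number $D_\alpha$ below equal to zero.

### 2.2 Measures of Functional Connectivity

At a stable equilibrium we define

$$
\Sigma^V_{ij}=\lim_{t\to\infty}\operatorname{Cov}(X_i(t),X_j(t)),\qquad
(\sigma^V_\alpha)^2=\Sigma^V_{ii},\qquad
C^V_{\alpha\beta}=\frac{\Sigma^V_{ij}}{\sigma^V_\alpha\sigma^V_\beta}\quad(i\ne j).
$$

These determine the other measures considered in [3]. The process is Gaussian, so two uncorrelated neurons are independent, and the mutual information of a pair is $-\frac12\log(1-(C^V_{\alpha\beta})^2)$. The linearized firing rates $\phi_\alpha'(\mu_\alpha)X_i$ have the same correlations as the potentials.

### 2.3 Two Elementary Facts

For real symmetric $R$, write $L_A(R)=AR+RA^T$.

**Fact 1.** *Let $A$ be stable, and let $dY=AY\,dt+dU$ with $Y(0)=0$, where $U$ is a Brownian motion with covariance $Q$ per unit time. Then $L_A$ is invertible, and the covariance of $Y(t)$ tends to the solution $S$ of $L_A(S)=-Q$.*

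*Proof.* The covariance of $Y(t)=\int_0^te^{A(t-s)}dU(s)$ is

$$
S(t)=\int_0^te^{As}Qe^{A^Ts}\,ds.\tag{3}
$$

Applying $L_A$ to the integrand differentiates it, so $L_A(S(\infty))=-Q$. This identity holds for every symmetric $Q$. Hence $L_A$ is onto, and therefore invertible. ∎

**Fact 2.** *Let $L_n\to L$ be linear maps between finite-dimensional spaces, with $L$ injective. If $L_nx_n\to Lx$, then $x_n\to x$.*

*Proof.* There is $c>0$ such that $\|L_ny\|\ge c\|y\|$ for all $y$ and all large $n$. Take $y=x_n-x$. ∎

All limits in the parameters are taken along sequences, whose index we omit.

## 3 Results

Put

$$
\eta_\alpha=\sigma_\alpha^2(1-C^B_{\alpha\alpha}),\qquad
Q_{\alpha\beta}=\sigma_\alpha\sigma_\beta C^B_{\alpha\beta}+\frac{\delta_{\alpha\beta}\eta_\alpha}{N_\alpha},\qquad
\Pi_{ij}=\delta_{ij}-\frac{\delta_{\alpha\beta}}{N_\alpha}.
$$

The noise covariance then reads

$$
\Sigma^B_{ij}=Q_{\alpha\beta}+\Pi_{ij}\eta_\alpha.\tag{4}
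$$

The covariance of the potentials has the same form.

**Theorem 1 (covariance).** *At a stable homogeneous equilibrium,*

$$
\Sigma^V_{ij}=S_{\alpha\beta}+\Pi_{ij}D_\alpha,\tag{5}
$$

*where $S$ and $D_\alpha$ are determined by*

$$
AS+SA^T=-Q,\qquad D_\alpha=\frac{\eta_\alpha}{2|\lambda_\alpha|}.\tag{6}
$$

*All variances are positive. For $P=2$, with $\theta=\operatorname{tr}A$, $\Delta=\det A$ and $B=\theta\,\mathrm{Id}-A$,*

$$
S=-\frac{\Delta Q+BQB^T}{2\theta\Delta}.\tag{7}
$$

*Proof.* Let $\overline W_\alpha$ be the average of $W_i$ over population $\alpha$, and let $Z_i=X_i-Y_\alpha$. Averaging Eq. (2), and then subtracting the average, gives

$$
dY=AY\,dt+d\overline W,\qquad dZ_i=\lambda_\alpha Z_i\,dt+d(W_i-\overline W_\alpha).\tag{8}
$$

The sum of $\Pi_{ij}$ over $j\in\beta$ is zero. By Eq. (4), both $W_i$ and $\overline W_\alpha$ therefore have covariance $Q_{\alpha\beta}$ with $\overline W_\beta$, per unit time. So the two noises in Eq. (8) are uncorrelated, hence independent, and their covariances are $Q$ and $\Pi_{ij}\eta_\alpha$. The limiting covariance of $Y$ is $S$ by Fact 1, and that of $Z$ is $\Pi_{ij}\eta_\alpha\int_0^\infty e^{2\lambda_\alpha s}ds=\Pi_{ij}D_\alpha$. Adding them gives Eq. (5).

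Since $\Sigma^B_{ii}>0$, either $\Pi_{ii}\eta_\alpha>0$ or $Q_{\alpha\alpha}>0$. In the second case $S_{\alpha\alpha}>0$ by Eq. (3). Thus $\Sigma^V_{ii}>0$ in both cases.

For $P=2$ we have $AB=\Delta\,\mathrm{Id}$, so $A(\Delta Q+BQB^T)=\Delta(AQ+QB^T)$. Adding the transpose and using $A+B=\theta\,\mathrm{Id}$ gives $2\theta\Delta Q$, which proves Eq. (7). ∎

For two populations $E,I$ and $A=\begin{pmatrix}a&b\\c&d\end{pmatrix}$, Eq. (7) reads

$$
\begin{pmatrix}S_{EE}\\S_{EI}\\S_{II}\end{pmatrix}
=-\frac1{2\theta\Delta}
\begin{pmatrix}\Delta+d^2&-2bd&b^2\\-cd&2ad&-ab\\c^2&-2ac&\Delta+a^2\end{pmatrix}
\begin{pmatrix}Q_{EE}\\Q_{EI}\\Q_{II}\end{pmatrix}.
$$

Together with Eq. (5), this is the formula of [3, Eqs. (13)–(15)]. The nine coefficients are written there through two distinct eigenvalues $\zeta_0,\zeta_1$ of $A$ and their eigenvectors. That form is obtained by reading off the entries of $-\sum_{k,l}F_kQF_l^T/(\zeta_k+\zeta_l)$, where $F_0,F_1$ are the eigenprojections. This matrix solves Eq. (6), so it equals $S$. We shall not need it.

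### 3.1 Local Chaos

**Theorem 2 (local chaos).** *Fix $P$, the weights, the time constants, the activation functions and the noise parameters.*

*(a) Fix also $N_\alpha$ and $M_\alpha$, and let $|I_\alpha|\to\infty$ for every $\alpha$. Then the homogeneous equilibria are eventually stable, and*

$$
(\sigma^V_\alpha)^2\to\frac{\tau_\alpha\sigma_\alpha^2}2,\qquad
C^V_{\alpha\beta}\to\frac{2\sqrt{\tau_\alpha\tau_\beta}}{\tau_\alpha+\tau_\beta}\,C^B_{\alpha\beta}.
$$

*In particular, the correlations vanish if the noise is independent.*

*(b) Let $C^B=0$ and $N_\alpha,M_\alpha\to\infty$ for every $\alpha$, with $A$ remaining in a compact set of stable matrices. Then the variances have the same limits as in (a), and $C^V_{\alpha\beta}=O(1/\min_\gamma N_\gamma)$.*

*Proof.* (a) By Eq. (1), $\mu_\alpha-\tau_\alpha I_\alpha$ is bounded, so $\phi_\alpha'(\mu_\alpha)\to0$. Hence $\lambda_\alpha\to-1/\tau_\alpha$ and $A\to-\operatorname{diag}(1/\tau_\alpha)$, which gives stability. By Fact 2 we may pass to the limit in Eq. (6) and solve it entry by entry. Eqs. (4) and (5) then give $\Sigma^V_{ij}\to\Sigma^B_{ij}/(\tau_\alpha^{-1}+\tau_\beta^{-1})$.

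(b) The map $L_A^{-1}$ is continuous in $A$, hence bounded on the compact set. Since $Q=\operatorname{diag}(\sigma_\alpha^2/N_\alpha)$, we get $S=O(1/\min_\gamma N_\gamma)$. Since $\phi_\alpha'$ is bounded, $\lambda_\alpha\to-1/\tau_\alpha$ and $D_\alpha\to\tau_\alpha\sigma_\alpha^2/2$. Now use Eq. (5). ∎

### 3.2 Critical Slowing Down

We now fix the population sizes and the noise. The other parameters vary along a sequence of stable homogeneous equilibria such that $A\to A_0$ and each $\lambda_\alpha$ converges. Stability can be lost through $A$, which affects the first term of Eq. (5), or through one of the $\lambda_\alpha$, which affects the second.

#### 3.2.1 Saddle-Node and Andronov-Hopf Bifurcations

Suppose that:

- every $\lambda_\alpha$ has a negative limit;
- $A_0$ has an algebraically simple eigenvalue $\mathrm i\omega$, with $\omega\ge0$;
- all eigenvalues of $A_0$ other than $\pm\mathrm i\omega$ have negative real part.

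The saddle-node case is $\omega=0$ and the Andronov-Hopf case is $\omega>0$. Choose vectors $v,w$, real if $\omega=0$, such that

$$
A_0v=\mathrm i\omega v,\qquad w^*A_0=\mathrm i\omega w^*,\qquad w^*v=1,
$$

where $*$ denotes the conjugate transpose. Let $\zeta$ be the eigenvalue of $A$ that tends to $\mathrm i\omega$, and put

$$
\varepsilon=-2\operatorname{Re}\zeta,\qquad q=w^*Qw,\qquad
H=\begin{cases}vv^T,&\omega=0,\\ v\bar v^T+\bar vv^T,&\omega>0.\end{cases}
$$

The number $q\ge0$ measures the noise received by the critical mode. It is positive whenever $\Sigma^B$ is positive definite, because then so is $Q$.

**Theorem 3 (saddle-node and Andronov-Hopf points).** *Under these assumptions,*

$$
\varepsilon\,\Sigma^V_{ij}\to qH_{\alpha\beta}.\tag{9}
$$

*If $q>0$, the variance diverges like $1/\varepsilon$ in every population with $v_\alpha\ne0$, and for such populations*

$$
C^V_{\alpha\beta}\to\cos(\arg v_\alpha-\arg v_\beta).\tag{10}
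$$

*This limit is $1$ within a population. Between populations it is $\pm1$ exactly when $v_\alpha/v_\beta$ is real, as is always the case for $\omega=0$.*

*Proof.* We first show that the null space of $L_{A_0}$ is spanned by $H$. Clearly $L_{A_0}(H)=0$. Conversely, let $R$ be symmetric with $A_0R=-RA_0^T$. Factor the characteristic polynomial of $A_0$ as $fg$, where $f(z)=z$ if $\omega=0$ and $f(z)=z^2+\omega^2$ otherwise. By the Cayley-Hamilton theorem,

$$
0=f(A_0)g(A_0)R=f(A_0)\,R\,g(-A_0^T).
$$

The roots of $g$ have negative real part and the eigenvalues of $-A_0^T$ do not, so the last factor is invertible. Thus $f(A_0)R=0$. The columns of $R$, and by symmetry its rows, therefore lie in the span of $v$ and $\bar v$. For $\omega=0$ this gives $R=rH$. For $\omega>0$ it gives $R=rH+s\,vv^T+s'\,\bar v\bar v^T$. Since $L_{A_0}$ multiplies the last two terms by $\pm2\mathrm i\omega$, we must have $s=s'=0$.

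Moreover $w^*Hw=1$, because for $\omega>0$ the vectors $w$ and $\bar v$ belong to different eigenvalues, so that $w^*\bar v=0$. Hence the map

$$
R\mapsto\big(L_{A_0}(R),\ w^*Rw\big)
$$

is injective on symmetric matrices, and it sends $qH$ to $(0,q)$.

Now take left eigenvectors $u^*A=\zeta u^*$ with $u\to w$. (A fixed multiple of a suitable row of the adjugate of $\zeta\,\mathrm{Id}-A$ will do, since $\mathrm i\omega$ is simple.) Multiplying Eq. (6) by $u^*$ on the left and by $u$ on the right gives $\varepsilon\,u^*Su=u^*Qu$. Therefore

$$
\big(L_A(\varepsilon S),\ u^*(\varepsilon S)u\big)=\big(-\varepsilon Q,\ u^*Qu\big)\to(0,q),
$$

and Fact 2 yields $\varepsilon S\to qH$. The $D_\alpha$ are bounded, so Eq. (9) follows from Eq. (5). Finally, $H_{\alpha\beta}/\sqrt{H_{\alpha\alpha}H_{\beta\beta}}$ is the cosine in Eq. (10). ∎

**One excitatory and one inhibitory population.** Let $A_0$ be the reduced Jacobian at an equilibrium with $J_{IE}>0\ge J_{II}$. Its second row $(c,d)$ satisfies $c>0>d$, and the eigenvalue equation gives $c\,v_E=(|d|+\mathrm i\omega)v_I$. Both components of $v$ are therefore nonzero, and for $q>0$

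$$
C^V_{EE},\,C^V_{II}\to1,\qquad
C^V_{EI}\to\frac{|d|}{\sqrt{d^2+\omega^2}},\qquad
\frac{\sigma^V_I}{\sigma^V_E}\to\frac{c}{\sqrt{d^2+\omega^2}}.\tag{11}
$$

At a saddle-node all the correlations tend to $+1$, and the last limit is the constant $K$ of [3]. At an Andronov-Hopf point the limit of $C^V_{EI}$ lies strictly between $0$ and $1$ and does not depend on the noise.

#### 3.2.2 Branching-Point Bifurcations

At a branching point [5], self-inhibition drives $\lambda_\gamma$ to zero in a population with $N_\gamma\ge2$.

**Theorem 4 (branching points).** *Suppose that $\lambda_\gamma\to0^-$, that the other $\lambda_\alpha$ have negative limits, and that $A_0$ is stable. Then the entries of $\Sigma^V$ outside the block $(\gamma,\gamma)$ have finite limits. For $\alpha\ne\gamma$ with $C^B_{\alpha\alpha}<1$, the limit of $C^V_{\alpha\alpha}$ is less than $1$. If $C^B_{\gamma\gamma}<1$, then*

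$$
(\sigma^V_\gamma)^2\sim\Big(1-\frac1{N_\gamma}\Big)\frac{\eta_\gamma}{2|\lambda_\gamma|},\qquad
C^V_{\gamma\gamma}\to\frac1{1-N_\gamma},\qquad
C^V_{\gamma\alpha}\to0\quad(\alpha\ne\gamma).
$$

*If $C^B_{\gamma\gamma}=1$, then $\sigma^V_\gamma$ has a finite limit and $C^V_{\gamma\gamma}=1$.*

*Proof.* By Facts 1 and 2, $S$ converges. So does $D_\alpha$ for $\alpha\ne\gamma$, and the limit of $\sigma^V_\alpha$ is positive by the argument in Theorem 1. Eq. (5) gives the first assertion, and also the identity $1-C^V_{\alpha\alpha}=D_\alpha/(\sigma^V_\alpha)^2$, which gives the second.

If $C^B_{\gamma\gamma}<1$, then $D_\gamma\to\infty$, and the block $(\gamma,\gamma)$ has entries $(\delta_{ij}-1/N_\gamma)D_\gamma+O(1)$. The three displayed relations follow. If $C^B_{\gamma\gamma}=1$, then $D_\gamma=0$, and every entry of the block equals $S_{\gamma\gamma}$. ∎

No correlation below $1/(1-N_\gamma)$ is possible, because $\sum_{i\in\gamma}X_i$ has the nonnegative limiting variance $N_\gamma(\sigma^V_\gamma)^2[1+(N_\gamma-1)C^V_{\gamma\gamma}]$.

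## 4 Discussion

### 4.1 Comparison with Earlier Proofs

The two equations (8) replace the calculation in [3] of the eigenvectors, powers and exponential of the full Jacobian. The identity $AB=\Delta\,\mathrm{Id}$ replaces the integrals that produce the nine coefficients for two populations. Eq. (10) replaces the separate tests for perfect correlation at the saddle-node and at the Andronov-Hopf point. Correlated noise requires no further work for any $P$.

An expansion in eigenvectors, as in [7], needs a full eigenbasis and a bound on the noncritical part of the expansion. The individual terms of that part can diverge when two stable eigenvalues merge. Our proof uses only the critical eigenvectors, has no remainder to estimate, and allows Jordan blocks in the stable spectrum. It gives the leading term, which is what [3] asserts, whereas [7, Lemma 2.3] also states a bounded remainder. That lemma does not cover a branching point with $N_\gamma\ge3$, where the critical eigenvalue has multiplicity $N_\gamma-1$. Here that case is read directly from Eq. (5).

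### 4.2 Hypotheses and Corrections

Theorems 1–4 differ from the wording of the arXiv text of [3] in the following places.

*Time constants.* The limits under strong stimuli are printed there as $\sigma_\alpha^2/(2\tau_\alpha)$ and $C^B_{\alpha\beta}$. They agree with Theorem 2 for the values $\tau_\alpha=1$ used in its simulations. For other values the factors in Theorem 2 are needed, as uncoupled neurons already show.

*Large networks.* The argument for two populations in [3] takes the nine coefficients to be bounded as the size grows. Our uniform stability assumption makes this explicit. For general $P$, [3] quotes mean-field results on the nonlinear model, which we neither use nor reprove.

*Noise in the critical mode.* The condition $q>0$ cannot be dropped. Take an excitatory-inhibitory network with all $C^B_{\alpha\beta}=1$, so that $Q=xx^T$ with $x=(\sigma_E,\sigma_I)^T$. At a saddle-node, choose $x$ proportional to the second column of $A_0$, whose entries are both negative when $J_{EI}<0$. Then $Bx=0$ at the bifurcation. Along a smooth branch on which $\Delta$ has a simple zero we get $Bx=O(\Delta)$, and Eq. (7) shows that the variances stay bounded.

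*Participation in the critical mode.* The condition $v_\alpha\ne0$ cannot be dropped either. A population that receives no input from the others is unaffected by their bifurcations.

*Correlation between populations at an Andronov-Hopf point.* The supplement of [3] states that this correlation does not tend to one. Eq. (11) proves this for an excitatory and an inhibitory population. For $P\ge3$ it can fail. If the excitatory neurons of that same network are relabeled as two populations, the correlation between these two tends to one. Theorem 3 gives the exact criterion.

### 4.3 Finite Observation Times

The supplement of [3] phrases the critical limits for times much longer than the slowest relaxation time. This version follows from the stationary one. Let $L_A(R)=-\mathrm{Id}$, and let $\kappa$ be the operator norm of $R$. For a unit vector $x$, put $y(t)=e^{A^Tt}x$ and

$$
h(t)=\int_t^\infty\|y(s)\|^2ds=y(t)^TR\,y(t).
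$$

Then $h'=-\|y\|^2\le-h/\kappa$ and $h(0)\le\kappa$, so Eq. (3) gives

$$
\|S-S(t)\|\le\|Q\|\,\kappa\,e^{-t/\kappa}.
$$

Also, $D_\alpha$ is replaced at time $t$ by $(1-e^{2\lambda_\alpha t})D_\alpha$. The proof of Theorem 3, with $\mathrm{Id}$ in place of $Q$, shows that $\kappa=O(1/\varepsilon)$. In Theorem 4, $\kappa$ is bounded. The limits in these theorems therefore hold at time $t$ whenever $\varepsilon t\to\infty$ and $|\lambda_\gamma|t\to\infty$, respectively.

### 4.4 Future Directions

Theorem 1 remains valid near bifurcations of higher codimension. There $S$ and $D_\gamma$ may diverge together, and the correlations depend on their relative rates. A separate problem is to describe the nonlinear network at a fixed noise level so close to a bifurcation that the linearization fails. Our results make no claim about that regime.
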